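# Sample–Window Tradeoffs in Decentralized Learning of Nash Stable Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with unknown, symmetric and additively separable preferences repeatedly form coalitions, and each observes only the members and the noisy total utility of her own coalition. We ask how many rounds they need to find an $\varepsilon$-Nash stable partition if they can revise their plans only $M$ times. For $n$ agents, optimal welfare $O(n)$, a small fixed $\varepsilon$ and at least logarithmic $M$, the answer is $\tilde\Theta(n^{3/2}+n^2/M)$. Finding a stable partition is thus polynomially harder than checking one, which takes $\tilde O(n)$ rounds, and about $\sqrt n$ revisions are necessary and sufficient for the best rate. Our algorithms are decentralized, and one of them attains $\tilde O(n^{3/2})$ in polynomial time. The lower bound holds even for a central planner with unlimited computation. Without any bound on welfare, the sample complexity lies between $\tilde\Omega(n^{3/2}/\varepsilon^2)$ and $\tilde O(n^{8/5}/\varepsilon^2)$.

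## 1 Introduction

Students choosing study groups find out how well a group works only by joining it, and even then they cannot tell which member deserves the credit. They can try other groups, but timetables are usually fixed for weeks at a time. Two resources are therefore scarce: the meetings themselves, and the occasions on which plans can be revised.

Cohen and Agmon (2026) model such situations as *additively separable hedonic games* (ASHGs) with symmetric preferences and bandit feedback. They propose two algorithms. D1S-FW updates strategies after every round, whereas DMS-FW updates them once per *window* of rounds and has a much weaker guarantee. They show that no tuning of the second guarantee closes the gap, but this compares two upper bounds. It does not tell us whether windows have an inherent price.

For mixed strategies there is no price, since choosing uniformly among the candidate coalitions is always an exact equilibrium (their Remark 1). The question becomes substantive when the agents must agree on an actual partition:

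> *How many rounds are needed to find an $\varepsilon$-Nash stable partition using $M$ windows?*

**Our Contributions.** Let $\Phi^*$ be half the optimal social welfare. The following theorem summarizes Theorems 4.1, 5.1 and 6.1.

**THEOREM 1.1.** *There is a constant $c$ such that the following holds for $n^{-10}\le\varepsilon\le10^{-5}$ and $c\ln n\le M\le\infty$.*

1. *On games with $\Phi^*\le3000\,\varepsilon n$, the sample complexity with $M$ windows is*
$$\tilde\Theta\left(\frac{n^{3/2}+n^2/M}{\varepsilon^2}\right).$$
*For fixed $\varepsilon$, the same holds on games with $\Phi^*\le n$. For $M=\infty$, this rate is attained in polynomial time.*
2. *On all games, the sample complexity is $\tilde\Theta(n^2/\varepsilon^2)$ if $M$ is polylogarithmic. For $M=\infty$, it lies between $\tilde\Omega(n^{3/2}/\varepsilon^2)$ and $\tilde O(n^{8/5}/\varepsilon^2)$.*

The condition $\Phi^*\le n$ says that average utility is bounded. The regret analysis of Cohen and Agmon also works with a potential of range $n$. We do not determine the exponent for unrestricted welfare and unlimited windows.

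The exponent $3/2$ comes from a balance. Take $\varepsilon$ constant. Measuring every agent's value for every coalition of one partition costs about $n$ rounds. Spending $nk$ rounds on pairwise estimates lets the agents extrapolate from such a measurement across $k$ deviations. There are $O(n)$ deviations in all, so the total is $nk+n^2/k$, which is smallest at $k=\sqrt n$. The main work is showing that no algorithm does better.

## 2 Related Work

Hedonic games originate with Drèze and Greenberg (1980). Symmetric ASHGs always have a Nash stable partition (Bogomolnaia and Jackson 2002), although computing an exact one is PLS-complete (Gairing and Savani 2019). Learning Nash stable outcomes has been studied in centralized, decentralized and offline settings (Cohen and Agmon 2025, 2026; Cohen 2026), and related methods exist for congestion games (Cui et al. 2022). The optimality statements in this line concern the horizon or $\varepsilon$.

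For the dependence on $n$, the natural benchmark is the plug-in method: estimate every valuation to accuracy $O(\varepsilon/n)$ and solve the estimated game. This takes $\tilde O(n^3/\varepsilon^2)$ rounds. We know of no earlier subquadratic algorithm or superlinear lower bound. See Table 1.

**Table 1.** Sample complexity bounds. The first two rows are as stated by Cohen and Agmon (2026), and we do not use them.

| Result | Output | Games | Windows | Rounds |
|---|---|---|---|---|
| D1S-FW | mixed | all | unlimited | $O(n^8/\varepsilon^2)$ |
| DMS-FW | mixed | all | $O(n^8/\varepsilon^2)$ | $\tilde O(n^{20}/\varepsilon^5)$ |
| Plug-in | partition | all | $O(1)$ | $\tilde O(n^3/\varepsilon^2)$ |
| Theorem 5.1 | partition | all | $O(n^{3/5})$ | $\tilde O(n^{8/5}/\varepsilon^2)$ |
| Theorem 4.1 | partition | $\Phi^*=O(\varepsilon n)$ | unlimited | $\tilde O(n^{3/2}/\varepsilon^2)$ |
| Theorems 5.1, 6.1 | partition | $\Phi^*\le3000\varepsilon n$ | $M\ge c\ln n$ | $\tilde\Theta((n^{3/2}+n^2/M)/\varepsilon^2)$ |

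Fearnley et al. (2015) study equilibrium computation from exact payoff queries, and Babichenko and Rubinstein (2020) prove exponential lower bounds for general potential games. Neither applies here: without noise, $O(n)$ rounds reveal an entire ASHG. Our windows are the batches of batched bandits (Perchet et al. 2016).

We borrow several ideas. Correcting an accurate checkpoint by cheap estimates is variance reduction (Johnson and Zhang 2013). The resampling schedule in Section 4 follows Bentley and Saxe (1980). The distance penalty in Section 5 goes back to Ekeland (1974). Raising it gradually to stop cascades is an idea of Balliu et al. (2025), who study locally optimal cuts in networks with known weights. They also prove a $\sqrt n$ lower bound, caused by network distance, which plays no role in our model. Our lower bound builds on the ideas of a sequentially discoverable chain (Carmon et al. 2020) and of hiding a planted signal in a Gaussian matrix against adaptive queries (Simchowitz et al. 2018; Kacham and Woodruff 2023).

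## 3 Preliminaries

We use the model of Cohen and Agmon (2026). In each round, every agent in $N=[n]$ enters one of $n$ rooms. An *assignment* $\mathbf x\in[n]^n$ induces the coalitions $C^{\mathbf x}_\ell=\{i:x_i=\ell\}$. Each unordered pair $\{i,j\}$ has an unknown distribution on $[-1,1]$ with mean $d_{ij}$, and $d_{ii}=0$. Values are drawn independently across pairs and rounds. An agent observes the members of her coalition and the sum of her drawn values with them.

Write $d_i(C)=\sum_{j\in C}d_{ij}$. An assignment, or its partition, is ***$\varepsilon$-Nash stable*** ($\varepsilon$-NS) if
$$d_i(C^{\mathbf x}_\ell)\le d_i(C^{\mathbf x}_{x_i})+\varepsilon\qquad\text{for all } i,\ell.$$
A deviation changes the ***potential*** $\Phi(\mathbf x)=\sum_{i<j:\,x_i=x_j}d_{ij}$ by exactly the deviator's gain. The all-singleton partition has potential $0$. Put $\Phi^*=\max_{\mathbf x}\Phi(\mathbf x)$. Our algorithms receive a bound $W\ge\Phi^*$ with $\varepsilon\le W\le n^2$.

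An algorithm uses ***$M$ windows*** if its rounds split into at most $M$ intervals, with all room choices in an interval fixed at its start. The choices may be random and may vary within the interval, so DMS-FW is a special case. The ***sample complexity*** is the least number of rounds that suffices to output an $\varepsilon$-NS assignment with probability at least $2/3$ on every game in the class.

Throughout, $n$ is large, $\lambda=\ln n$ and $n^{-10}\le\varepsilon\le1$. Tildes hide powers of $\lambda$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We freely intersect polynomially many such events.

**REMARK 1 (DECENTRALIZATION).** *In our algorithms, agents know their indices and the round number, and follow a common protocol. They have no separate communication channel, but they signal through their room choices, as in multiplayer bandits (Boursier and Perchet 2019). Our lower bound allows a planner who sees all feedback and chooses all rooms.*

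### 3.1 Three Primitives

**LEMMA 3.1.** *Let $S\subseteq N$ and a partition $\mathcal Q$ of $S$ be commonly known, and let $0<\eta\le1$. Each of the following takes one window.*

1. ***Broadcast.*** *In $b$ rounds, every agent can send $b$ bits to all others.*
2. ***Pair sampling.*** *In $2|S|R$ rounds, every $i\in S$ can obtain $R$ samples of her value with every other $j\in S$. Different ordered pairs use different samples.*
3. ***Survey.*** *In $\tilde O(|S|/\eta^2)$ rounds, w.o.p. every $i\in S$ can estimate $d_i(Q)$ within $\eta$ for every $Q\in\mathcal Q$.*

PROOF. For (1), each agent enters room 1 or 2 according to her bit. Seeing one room determines the other. For (2), repeat a round-robin tournament on $S$ a total of $2R$ times. Agents outside $S$ stay alone.

For (3), treat each power of two $c\le2|S|$ separately. Make each class of $\mathcal Q$ with size in $(c/2,c]$ a *group*, and pack the rest of $S$ into as few groups of size at most $c$ as possible. There are $O(|S|/c)$ groups. A round-robin schedule of $O(|S|/c)$ partitions lets every two groups meet, and lets every group sit alone. Repeat each partition $\lceil c\lambda^2/\eta^2\rceil$ times.

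Each feedback is a sum of at most $2c$ independent terms. By Hoeffding's inequality, w.o.p. all averages are accurate within $\eta/2$. An agent in group $A$ thus knows $d_i(A)$ within $\eta/2$. For a group $Q\ne A$, she knows $d_i(Q)=d_i(A\cup Q)-d_i(A)$ within $\eta$. $\square$

In particular, $\tilde O(n/\varepsilon^2)$ rounds distinguish an $\varepsilon$-NS partition from one that is not $2\varepsilon$-NS.

## 4 Distributed Polynomial-Time Algorithm

Our first algorithm, *Decentralized Lazy Better Response* (DLBR), runs improvement dynamics on a commonly known tentative assignment $\mathbf x$. It surveys the whole population only once per *epoch* of $k=\lceil\sqrt n\rceil$ moves.

### 4.1 The Utility Estimation Step

Let $\bar{\mathbf x}$ be the assignment at the start of the epoch, and let $S$ be the set of agents who have moved since then. We have
$$d_i(C_\ell^{\mathbf x})=d_i(C_\ell^{\bar{\mathbf x}})+\big[d_i(C_\ell^{\mathbf x}\cap S)-d_i(C_\ell^{\bar{\mathbf x}}\cap S)\big].\tag{1}$$
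The first term comes from the epoch's survey. An agent in $S$ obtains the bracket from two surveys of $S$. An agent $i\notin S$ computes it from *stored values* $\hat d_{ij}$. Each stored value is an average of $R=\lceil k\lambda^2/\varepsilon^2\rceil$ pair samples and is used only by $i$.

### 4.2 The Update Step

The moves depend on the stored values, so they could become correlated with the errors in those values. Line 9 prevents this by resampling among recent movers.

**Algorithm 1** Decentralized Lazy Better Response (DLBR)

1. Let $\mathbf x$ be the all-singleton assignment and $K=\lceil5W/\varepsilon\rceil$. Sample all stored values.
2. **For** epochs $w=1,2,\dots$, do lines 3–9.
3. Set $\bar{\mathbf x}=\mathbf x$ and $S=\emptyset$. Survey $\bar{\mathbf x}$ with accuracy $\varepsilon/20$.
4. **Repeat** lines 5–8 $k$ times.
5. Survey the restrictions of $\mathbf x$ and $\bar{\mathbf x}$ to $S$ with accuracy $\varepsilon/20$.
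6. Using (1), each agent broadcasts a move of estimated gain above $\varepsilon/2$, if she has one.
7. If nobody proposes a move, or $K$ moves have been made, **return** $\mathbf x$.
8. Apply the move of the proposer with the least index, and add her to $S$.
9. Let $2^\nu$ be the largest power of two dividing $w$. Resample $\hat d_{ij}$ for all $i,j$ who both moved during the last $2^\nu$ epochs.

### 4.3 Sample Complexity Analysis of DLBR

**LEMMA 4.1.** *W.o.p., every bracket in (1) computed from stored values is accurate within $\varepsilon/20$.*

PROOF. Fix an agent $i$, a room $\ell$, and a step $u$ in epoch $w$. Split epochs $1,\dots,w-1$ into consecutive blocks whose lengths are the terms of the binary expansion of $w-1$, in decreasing order. At the end of each block, line 9 resamples exactly among the movers of that block.

For a set $J$ of blocks, define a modified run on the same random draws. Agent $i$ may propose moves only during blocks in $J$, and at the end of each such block she is counted as a mover. If $i\notin S$ at step $u$ of the true run, take $J$ to be the set of blocks in which she moved. The two runs then have the same moves and stored values up to step $u$.

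Now fix any $J$. In the modified run, $\hat d_{ij}$ is consulted only during a block of $J$ in which $j$ has moved, and it is replaced by the end of that block. Hence none of the values that $i$ holds at step $u$ has been consulted. By deferred decisions, they are independent averages of fresh samples, conditionally on the moves so far.

The bracket is a signed sum of at most $k$ of these values. By Hoeffding's inequality, its error exceeds $\varepsilon/20$ with probability at most $2e^{-\lambda^2/800}$. There are at most $w$ choices of $J$. A union bound over $J,i,\ell,u$ finishes the proof. $\square$

**THEOREM 4.1.** *DLBR runs in polynomial time, uses $\tilde O\big(\sqrt n\,(n+W/\varepsilon)/\varepsilon^2\big)$ rounds, and w.o.p. returns an $\varepsilon$-NS assignment.*

PROOF. By Lemmas 3.1 and 4.1, w.o.p. all estimated gains are accurate within $3\varepsilon/10$. Every move then raises $\Phi$ by more than $\varepsilon/5$, so fewer than $K$ moves occur. At termination, no true gain exceeds $4\varepsilon/5$.

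Initial sampling costs $2nR$ rounds. Line 9 costs at most $\sum_{w\le K/k}2\cdot2^{\nu(w)}kR=\tilde O(KR)$. The large surveys cost $\tilde O((1+K/k)n/\varepsilon^2)$. The small surveys and broadcasts cost $\tilde O(Kk/\varepsilon^2)$. Substituting $k$, $R$ and $K$ gives the bound. $\square$

## 5 Distributed Few-Window Algorithm

DLBR reacts to feedback after every move. *Decentralized Windowed Search* (DWS) instead moves many agents after each survey. It does so by exhaustive search and is not polynomial-time.

### 5.1 The Potential Estimation Step

Fix a polynomially bounded integer $k\ge1$, and put $\eta=\varepsilon/(14\log_2(2n))$ and $R=\lceil k\lambda^2/\eta^2\rceil$. Let $|\mathbf y-\mathbf x|$ denote Hamming distance. With $\boldsymbol\delta_i=\mathbf e_{y_i}-\mathbf e_{x_i}$,
$$\Phi(\mathbf y)-\Phi(\mathbf x)=\sum_i\big[d_i(C^{\mathbf x}_{y_i})-d_i(C^{\mathbf x}_{x_i})\big]+\sum_{i<j}d_{ij}\langle\boldsymbol\delta_i,\boldsymbol\delta_j\rangle.\tag{2}$$

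At the outset, the agents estimate each $d_{ij}$ from $R$ samples and broadcast the results. At a given $\mathbf x$, they run a survey with accuracy $\eta/5$ and broadcast its results too. Broadcast numbers are rounded within $\eta/(100n)$, so each broadcast takes $\tilde O(n)$ rounds. Substituting these estimates into (2) defines $\hat\Phi_{\mathbf x}(\mathbf y)$.

**LEMMA 5.1.** *W.o.p., for every surveyed $\mathbf x$ and all $\mathbf y$ with $|\mathbf y-\mathbf x|\le2k$,*
$$\big|\hat\Phi_{\mathbf x}(\mathbf y)-(\Phi(\mathbf y)-\Phi(\mathbf x))\big|\le\eta\,|\mathbf y-\mathbf x|.$$

PROOF. Let $s=|\mathbf y-\mathbf x|\ge1$. Survey and rounding errors contribute at most $\eta s/2$. The coefficients of the second sum in (2) have absolute value at most $2$. They are determined by the $s$ movers and their old and new rooms, giving at most $n^{3s}\le n^{6k}$ possibilities. For each possibility, Hoeffding's inequality bounds the probability of a sampling error above $\eta s/2$ by $2e^{-\eta^2R/16}\le2e^{-k\lambda^2/16}$. Take a union bound. $\square$

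### 5.2 The Update Step

**Algorithm 2** Decentralized Windowed Search (DWS)

1. Sample and broadcast all pair estimates. Set $\mathbf x=\mathbf x^0$, $a=\varepsilon/2$ and $\rho=2k$.
2. Survey $\mathbf x$ and broadcast the results.
3. Choose $\mathbf y$ maximizing $\hat\Phi_{\mathbf x}(\mathbf y)-a|\mathbf y-\mathbf x|$ subject to $|\mathbf y-\mathbf x|\le\rho$, using a common tie-breaking rule. Let $s=|\mathbf y-\mathbf x|$.
4. If $s=0$, **return** $\mathbf x$.
5. If $s<k$, increase $a$ by $6\eta$ and decrease $\rho$ by $s$.
6. Set $\mathbf x=\mathbf y$ and go to line 2.

### 5.3 Sample Complexity Analysis of DWS

**LEMMA 5.2.** *Let $\Delta=\Phi^*-\Phi(\mathbf x^0)$. W.o.p., DWS returns an $\varepsilon$-NS assignment within $O(\lambda+\Delta/(\varepsilon k))$ windows and $\tilde O\big(\frac n{\varepsilon^2}(k+\frac\Delta{\varepsilon k})\big)$ rounds.*

PROOF. Assume the conclusion of Lemma 5.1. Staying put is feasible, so a step of length $s$ raises $\Phi$ by at least $(a-\eta)s\ge\varepsilon s/3$. Hence at most $3\Delta/(\varepsilon k)$ steps have length at least $k$.

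Consider a step $\mathbf x\to\mathbf x'$ of length $s<k$ with penalty $a$, followed by a step $\mathbf x'\to\mathbf x''$ of length $s'$. By the update of $\rho$, the assignment $\mathbf x''$ was feasible in the first step. Optimality of the second step and of the first step give, respectively,
$$(a+5\eta)s'\le\Phi(\mathbf x'')-\Phi(\mathbf x')\le(a+\eta)s'+2\eta s.$$
Thus $s'\le s/2$. Once a step is shorter than $k$, there are at most $\log_2(2n)$ nonzero steps left, including that one, and their total length is below $2k$. At termination, therefore, $\rho\ge1$ and $a+\eta\le\varepsilon$, so no single deviation gains more than $\varepsilon$.

Initialization costs $\tilde O(nk/\varepsilon^2)$ rounds. Each iteration costs two windows and $\tilde O(n/\varepsilon^2)$ rounds. $\square$

**THEOREM 5.1.** *For a sufficiently large constant $c$ and $M\ge c\lambda$, DWS can be tuned to find an $\varepsilon$-NS assignment w.o.p. within $M$ windows, using either of the following numbers of rounds:*
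$$\tilde O\left(\frac n{\varepsilon^2}\Big(\sqrt{\frac W\varepsilon}+\frac W{\varepsilon M}\Big)\right)\qquad\text{or}\qquad\tilde O\left(\frac{n^{8/5}+n^2/M^{2/3}}{\varepsilon^2}\right).$$

PROOF. Let $c'$ be a large constant. For the first bound, start from singletons, so that $\Delta\le W$. Apply Lemma 5.2 with $k=\lceil\sqrt{W/\varepsilon}+c'W/(\varepsilon M)\rceil$.

For the second, let $\mathbf x^0$ maximize the potential computed from the pair estimates. For a fixed assignment, the sampling error of that potential exceeds $\eta n^{3/2}/\sqrt k$ with probability at most $2e^{-n\lambda^2}$. There are $n^n$ assignments, and rounding contributes at most $\eta n$. So for $k\le n$, w.o.p. $\Delta\le\varepsilon n^{3/2}/\sqrt k$. Apply Lemma 5.2 with $k=\lceil n^{3/5}+c'n/M^{2/3}\rceil$. In both cases, stop if the budget is exhausted. $\square$

## 6 A Matching Lower Bound

We build a chain of stations that recruit hidden sets of agents from a common pool. Stability forces every station to recruit, but a learner can discover the recruits only a station at a time.

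Assume $\varepsilon\le10^{-5}$, and consider an algorithm with $M\ge1$ windows and at most
$$T=\frac{n^{3/2}+n^2/M}{\varepsilon^2\lambda^{24}}\tag{3}$$
rounds. Put $q=1+\min\{M,\lceil\sqrt n\rceil\}$, $k=\lfloor n/(10q\lambda^5)\rfloor$ and $m=\lceil k\lambda^5\rceil$. Then $T=O(n^2/(q\varepsilon^2\lambda^{24}))$. **All weights below are in units of $\varepsilon$**, so the target is a $1$-NS partition.

### 6.1 The Hard Game

There is a *pool* $P$ of $\lfloor n/4\rfloor$ agents, and there are stations $S_1,\dots,S_q$. Station $S_t$ consists of:

- a *host* $h_t$ and a *guard* $g_t$;
- a set $Z_t$ of $k$ *regulars*;
- two *registers* $X_t,Y_t$ of $m$ agents each, except that $|X_1|=k$.

For $t<q$, a fixed bijection pairs $Y_t$ with $X_{t+1}$ as *partners*. Pool and register agents are *tenants*. Each pair of partners shares a private *landlord*, and every other tenant has her own. A tenant is *at home* if she is in her landlord's coalition, and *away* otherwise. Landlords without tenants bring the population to $n$.

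The known weights are as follows.

| Pair | Weight |
|---|---|
| landlord and her pool tenant | $5$ |
| landlord and her register tenant | $4000$ |
| partners | $50$ |
| $h_t$ and an agent of $X_t$, $Y_t$, $Z_t$ | $4004$, $3996$, $4000$ |
| $g_t$ and an agent of $Z_t$, $Y_t$, $P$ | $1$, $-100$, $-20$ |
| two tenants within some $P\cup S_t$ | $-1/(4k)$ (*congestion*) |
| any other pair within some $P\cup S_t$ | $0$ |
| every remaining pair | $-10^4$ (*hostile*) |

The hidden part is random. Each agent of each $Y_t$ is independently *marked* with probability $k/m$, and her partner shares her mark. All of $X_1$ is marked. Each pool agent independently belongs to at most one of the sets $B_1,\dots,B_q$, with probability $k/|P|$ for each. The three *marked sets* of station $t$ are $B_t$ and the marked parts of $X_t$ and $Y_t$.

We add two terms to the weights of register–pool pairs.

- **Planted weights.** Each agent of $B_t$ has an extra $40/k$ with each marked agent of $X_t$, and an extra $3000/k$ with each marked agent of $Y_t$.
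- **Mask.** Each register–pool pair receives an independent $G_{ij}\sim\mathcal N(0,\tau^2)$, where $\tau=1/(\lambda\sqrt k)$. The symmetric matrix $G$ is zero elsewhere. It is drawn once and is part of the mean valuations.

The intended cascade is simple. The marked agents of $X_t$ join $h_t$ and attract $B_t$, which attracts the marked agents of $Y_t$. Their partners, left behind at home, then join $h_{t+1}$. The mask stops a learner from amplifying weak information about distant stations. The guards exclude half-active stations, which could otherwise exploit the mask to keep recruits away from another station.

### 6.2 Analysis of the Hard Game

**LEMMA 6.1 (STABILITY REVEALS THE LAST SET).** *With probability $1-o(1)$, all weights have absolute value at most $10^4$, $\Phi^*\le3000n$, $|B_q|\in[0.99k,1.01k]$, and in every $1$-NS partition the pool agents in the coalition of $h_q$ are exactly $B_q$.*

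The proof is in Appendix A. It shows that the number of tenants appreciably affected by the mask is at most $o(1)$ times itself, and hence zero.

**LEMMA 6.2 (THE LAST SET STAYS HIDDEN).** *Suppose each drawn value equals its weight plus independent $\mathcal N(0,(\varepsilon\lambda)^{-2})$ noise. If the algorithm outputs a set $\hat B\subseteq P$ of size at most $1.01k$, then w.o.p. $|\hat B\cap B_q|=o(k)$.*

The proof is in Appendix B. It repeatedly redraws the undiscovered marks from their posterior, and shows that this posterior stays close to the prior.

**THEOREM 6.1.** *Let $n^{-10}\le\varepsilon\le10^{-5}$ and $1\le M\le\infty$. For every centralized algorithm with $M$ windows and at most $T$ rounds as in (3), there is a game with $\Phi^*\le3000\varepsilon n$, in the original units, on which it finds an $\varepsilon$-NS partition with probability $o(1)$.*

PROOF. Given the output partition, let $\hat B$ be the set of pool agents with $h_q$, or the empty set if there are more than $1.01k$ of them. By Lemmas 6.1 and 6.2, the success probability under Gaussian noise, averaged over the random game, is $o(1)$. It is therefore $o(1)$ on some game satisfying the conclusions of Lemma 6.1.

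In the original units, this game has means in $[-0.1,0.1]$ and noise $\mathcal N(0,\lambda^{-2})$. Replace the noise by zero whenever its absolute value exceeds $1/2$. The means are unchanged and the values now lie in $[-1,1]$. The probability that any draw changes is at most $2n^2Te^{-\lambda^2/8}=o(1)$. $\square$

### 6.3 Discussion: The Sample–Window Tradeoff

Theorem 1.1 follows by combining Theorem 6.1 with Theorems 4.1 and 5.1, taking $W=3000\varepsilon n$ or $W=n$ for its first part.

Windows thus have an inherent price, paid in the dependence on $n$. Logarithmically many windows already give the rate $\varepsilon^{-2}$ on every game. Under bounded welfare, and up to logarithmic factors, the number of rounds falls in inverse proportion to $M$ until $M$ reaches $\sqrt n$. At that point an average window lasts about $n/\varepsilon^2$ rounds, the cost of one stability check. Updating more often, even after every round, saves at most logarithmic factors.

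## 7 Conclusions and Future Work

We determined the tradeoff between samples and windows for learning Nash stable partitions under bounded welfare, and showed that subquadratically many rounds suffice for every symmetric ASHG. The exponent for unrestricted welfare remains open between $3/2$ and $8/5$. It is also open whether the whole tradeoff can be attained in polynomial time, and whether the same rates are possible without signaling. We have not tried to optimize constants or logarithmic factors.

## References

- Y. Babichenko and A. Rubinstein. 2020. "Communication complexity of Nash equilibrium in potential games." *FOCS*.
- A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela. 2025. "Distributed algorithms for potential problems." arXiv:2507.12038.
- J. L. Bentley and J. B. Saxe. 1980. "Decomposable searching problems I." *Journal of Algorithms*, 1.
- A. Bogomolnaia and M. O. Jackson. 2002. "The stability of hedonic coalition structures." *Games and Economic Behavior*, 38.
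- E. Boursier and V. Perchet. 2019. "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits." *NeurIPS*.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. 2020. "Lower bounds for finding stationary points I." *Mathematical Programming*, 184.
- S. Cohen. 2026. "Offline learning of Nash stable coalition structures with possibly overlapping coalitions." *AAMAS*. arXiv:2602.14321.
- S. Cohen and N. Agmon. 2025. "Online learning of coalition structures by selfish agents." *AAAI*.
- S. Cohen and N. Agmon. 2026. "Stability-accuracy tradeoffs in decentralized online learning of coalition structures by selfish agents." *Journal of Artificial Intelligence Research*, 87, Article 10.
- Q. Cui, Z. Xiong, M. Fazel, and S. S. Du. 2022. "Learning in congestion games with bandit feedback." *NeurIPS*.
- J. H. Drèze and J. Greenberg. 1980. "Hedonic coalitions: Optimality and stability." *Econometrica*, 48.
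- I. Ekeland. 1974. "On the variational principle." *Journal of Mathematical Analysis and Applications*, 47.
- J. Fearnley, M. Gairing, P. W. Goldberg, and R. Savani. 2015. "Learning equilibria of games via payoff queries." *Journal of Machine Learning Research*, 16.
- M. Gairing and R. Savani. 2019. "Computing stable outcomes in symmetric additively separable hedonic games." *Mathematics of Operations Research*, 44.
- R. Johnson and T. Zhang. 2013. "Accelerating stochastic gradient descent using predictive variance reduction." *NeurIPS*.
- P. Kacham and D. P. Woodruff. 2023. "Lower bounds on adaptive sensing for matrix recovery." arXiv:2311.17281.
- V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. 2016. "Batched bandit problems." *Annals of Statistics*, 44.
- I. Pinelis. 1994. "Optimum bounds for the distributions of martingales in Banach spaces." *Annals of Probability*, 22.
- M. Simchowitz, A. El Alaoui, and B. Recht. 2018. "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law." *STOC*.

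## A Proof of Lemma 6.1

### A.1 Typical Draws

Write $G_i(C)=\sum_{j\in C}G_{ij}$. With probability $1-o(1)$, the following hold for an absolute constant $c$.

- **(a)** Every marked set has size in $[0.99k,1.01k]$.
- **(b)** For every $s$ and all $\mathbf u,\mathbf v\in\{-1,0,1\}^n$ with at most $s$ nonzero entries each, $|\mathbf u^\top G\mathbf v|\le c\tau s^{3/2}\sqrt\lambda$.
- **(c)** $|G_i(U)|\le1/2$ for every agent $i$ and every union $U$ of marked sets of one station.

Part (a) is Chernoff's bound. In (b), there are at most $(2n+1)^{2s}$ Gaussian variables, each of variance at most $2s^2\tau^2$. In (c), the marks are independent of $G$, and given (a) the variance is at most $4/\lambda^2$.

Fix such a draw. By (b), $|G_{ij}|\le1$, so all weights have absolute value at most $10^4$. Also, for any $\mathbf v\in\{-1,0,1\}^n$ with $s=O(k)$ nonzero entries,
$$\#\{i:|(G\mathbf v)_i|>1/2\}\le\alpha s,\qquad\alpha=O(\lambda^{-1/2}).\tag{4}$$
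To see this, apply (b) with $\mathbf u$ recording the signs of these coordinates, keeping only $s$ of them if there are more.

In a coalition with $s$ tenants, at least $s(s-2)/2$ tenant pairs are congested or hostile. By (b), the contribution of congestion, hostility and mask to its potential is at most
$$o(s^{3/2}/\sqrt k)-\frac{s(s-2)}{8k}\le s-\frac{s^2}{10k}.\tag{5}$$
Apart from the mask, the positive weights at any register agent sum to at most $11100$. There are at most $n/4$ register agents, and all other positive weights sum to at most $5n/4+o(n)$. Together with (5), this gives $\Phi^*\le3000n$.

### A.2 The Shape of a Stable Partition

Fix a $1$-NS partition, and let $C_t$ be the coalition of $h_t$. Everyone has utility at least $-1$, since she can be alone. A landlord therefore shares her coalition only with her own tenants. Since tenants can go home, pool agents have utility at least $4$ and register agents at least $3999$.

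Call a coalition a *club* if it contains a tenant who is away. It contains no landlord. Its $s$ tenants have positive total utility, which by (5) is at most $O(s)-s^2/(5k)$. Hence $s=O(k)$. Say that $i$ is *disturbed by $C$* if $|G_i(C)|>1$. By (4), a club disturbs at most $\alpha s$ agents.

**Claim.** *Every club is some $C_t$. Moreover, $Z_t\subseteq C_t\subseteq P\cup S_t$ for every $t$.*

Let $C$ be a club. If it has an undisturbed pool agent, her planted utility is at least $3$, so $C$ has at least $k/1000$ register agents. Otherwise all its undisturbed tenants are register agents. In either case $C$ has register agents, and a strict majority of them are undisturbed.

An undisturbed register agent $i\in S_t$ gets at most $3030+50+1<3999$ in a club without $h_t$. She gets negative utility if a hostile agent is present. Thus $C=C_t$, and every member except possibly $i$'s partner lies in $P\cup S_t$. If the partner were present, there would be a second undisturbed register agent. That agent also needs her own host, so she lies in $S_t$. She is then hostile to $i$'s partner, a contradiction.

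If $C_t$ is not a club, it contains no tenants or landlords. An agent from another station would then drive out every regular in $Z_t$, leaving $h_t$ with utility below $-1$. So $C_t\subseteq P\cup S_t$ in all cases. Finally, an agent of $Z_t$ gets at least $4000$ in $C_t$ and at most $1$ elsewhere. This proves the claim.

Let $e_t=1$ if $g_t\in C_t$, and $e_t=0$ otherwise. The guard gets at most $0$ outside $C_t$, so
$$k-100|Y_t\cap C_t|-20|P\cap C_t|\ \begin{cases}\ge-1&\text{if }e_t=1,\\ \le1&\text{if }e_t=0.\end{cases}\tag{6}$$

### A.3 No Half-Active Stations

Let $D$ consist of all tenants disturbed by some $C_t$, together with their partners. Call the other tenants *calm*.

A calm pool agent outside $B_t$ values $C_t$ at most $1$, so she is not there. A calm unmarked agent of $Y_t$ values it at most $3997$, so she is at home. A calm agent of $X_t$ values it at most $4046$, so she is at home whenever her partner is. Hence every calm tenant of $C_t$ belongs to a marked set of station $t$.

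Call station $t$ *clean* if at most $10^{-5}k$ agents of $D$ lie in $X_t\cup Y_t\cup B_t\cup C_t$. Each agent counts for at most two stations, so only $O(|D|/k)$ stations are not clean. At a clean station, $C_t$ has at most $4k$ tenants. Mask and congestion then contribute an amount in $[-2,1]$ to a calm tenant's value for $C_t$.

Let $x_tk$, $y_tk$ and $b_tk$ count the members of $C_t$ in the marked part of $X_t$, the marked part of $Y_t$, and $B_t$, respectively. Put
$$A_t=40x_t+3000y_t-20e_t-5.$$
Comparing $C_t$ with home gives three rules at a clean station.

- **(R1)** If $A_t>3$, all calm agents of $B_t$ are in $C_t$, and we call the station *on*. If $A_t<-3$, they are all at home, and we call it *off*.
- **(R2)** If a calm marked agent of $Y_t$ is in $C_t$, then $3000b_t\ge100e_t+2$. If one is at home, then $3000b_t\le100e_t+57$.
- **(R3)** A calm agent of $X_t$ is in $C_t$ exactly when her partner is away or she has no partner.

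By (R1) and (R2), the calm marked agents of $Y_t$ are all in $C_t$ when the station is on, and all at home when it is off.

Suppose that $t$ is clean, and that $t-1$ is clean if $t>1$. We show that $t$ is on or off.

If $t=1$ or station $t-1$ is on, then (R3) gives $x_t\ge0.98$. Thus $A_t>3$ and **station $t$ is on**.

Otherwise $A_{t-1}\le3$, so $y_{t-1}\le28/3000$. By (R3), $x_t\le y_{t-1}+10^{-5}\le0.01$. Assume for contradiction that $|A_t|\le3$. Then
$$20e_t+1.6\le3000y_t\le20e_t+8.$$
So some calm marked agent of $Y_t$ is in $C_t$ and another is at home, and both inequalities of (R2) apply. If $e_t=0$, we get $100y_t+20b_t\le1940/3000$. If $e_t=1$, we get $100y_t+20b_t\ge4200/3000$. Tenants outside the marked sets of station $t$ change the left side of (6) by at most $k/1000$. Both cases contradict (6).

### A.4 Nobody Is Disturbed

Suppose those of the stations $t-2,t-1,t$ that exist are clean. By Section A.3, station $t$ is on or off, and so is $t-1$ if it exists. By (R1)–(R3), the tenants of $C_t$ then agree outside $D$ with a union $U_t$ of marked sets of station $t$. For all other $t$, put $U_t=\emptyset$.

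Let $E_t$ be the symmetric difference between $U_t$ and the tenants of $C_t$. Stations of the first kind contribute at most $2|D|$ to $\sum_t|E_t|$. There are $O(|D|/k)$ others, each contributing $O(k)$. Thus $\sum_t|E_t|=O(|D|)$.

By (c), an agent disturbed by $C_t$ satisfies $|G_i(C_t)-G_i(U_t)|>1/2$. Applying (4),
$$|D|\le2\alpha\sum_t|E_t|=o(1)\cdot|D|.$$
Hence $D=\emptyset$, and every station is clean. By induction using Section A.3, every station is on. In particular, $C_q\cap P=B_q$. $\square$

## B Proof of Lemma 6.2

Fix the algorithm's random seed, so that its choices are functions of the feedback history. Write the weight vector as $\theta(\mathbf z)+G$. The vector $\mathbf z$ has one *mark bit* for each agent of each $Y_t$, and one *pool bit* $(t,j)$ for each event $j\in B_t$. Bit $a$ has prior probability $p_a\in\{k/m,k/|P|\}$, so $p_a=O(\lambda^{-5})$. Given the other bits, its prior odds are at most $1.5p_a$.

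### B.1 The Information in One Bit

We regard vectors as indexed by pairs of agents. Round $r$ reveals the orthogonal projection $\Pi_r$ of the noisy weights onto the row spaces of its coalitions' vertex–edge incidence matrices. For a set $I$ of rounds, put
$$\|\Delta\|_I^2=\varepsilon^2\lambda^2\sum_{r\in I}\|\Pi_r\Delta\|_2^2.$$

Suppose $\Delta$ is supported on pairs $\{i,j\}$ containing one agent $i$, with entries $\Delta_j$, and let $C$ be her coalition in round $r$. Then
$$\|\Pi_r\Delta\|_2^2\le\frac3{|C|}\Big[\Big(\sum_{j\in C}\Delta_j\Big)^2+\sum_{j\in C}\Delta_j^2\Big].\tag{7}$$
Indeed, the bracket is $\|A\Delta\|_2^2$ for the incidence matrix $A$ of $C$. All nonzero eigenvalues of $AA^\top=(|C|-2)\mathrm{Id}+\mathbf 1\mathbf 1^\top$ are at least $|C|/3$.

Integrate out $G$, and let $L(\theta)$ be the likelihood of the first $r$ rounds. For a fixed history, $\ln L$ is quadratic in $\theta$. Completing the square shows that its second-order part is $-\frac12\|\theta\|_*^2$, where
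$$\|\Delta\|_*^2=\min_H\big\{\|\Delta-H\|_{[r]}^2+\|H\|_2^2/\tau^2\big\}$$
and $H$ ranges over vectors supported on register–pool pairs. This is a Hilbert seminorm, determined by the first $r$ partitions. On vectors supported on register–pool pairs,
$$\|\Delta\|_*^2\le\min\big\{\|\Delta\|_{[r]}^2,\ \lambda^2k\|\Delta\|_2^2\big\}.\tag{8}$$

Let $\Delta^a$ be the change in $\theta(\mathbf z)$ when bit $a$ goes from $0$ to $1$. Let $\mu_a$ be the probability that $z_a=1$ given the first $r$ rounds and all other bits. For each fixed $r$ and $a$, w.o.p.
$$\|\Delta^a\|_*^2\le\lambda^{-2}\quad\Longrightarrow\quad\mu_a\le3p_a.\tag{9}$$

To prove this, condition on $\mathbf z$ and write
$$\frac{L(\theta(\mathbf z)+s\Delta^a)}{L(\theta(\mathbf z))}=e^{sF-s^2V/2},\qquad V=\|\Delta^a\|_*^2.$$
As a likelihood ratio, this has mean one for every real $s$, even under adaptive sampling. Markov's inequality with $s=\pm\lambda^2/2$ gives
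$$\Pr\big[|F|>1/2,\ V\le\lambda^{-2}\big]\le2e^{-\lambda^2/8}.$$
When $|F|\le1/2$ and $V\le\lambda^{-2}$, flipping the bit changes the likelihood by a factor of at most $2$. This proves (9).

### B.2 Live Bits

Divide the rounds into *phases* numbered $2,\dots,q$. If $M<\sqrt n$, the phases are the windows. Otherwise, which we call the *adaptive case*, they are consecutive intervals of $\lceil T/(q-1)\rceil$ rounds.

Each pool bit $(t,j)$ accumulates a *load*. In a round where $j$ has coalition $C$, put $c=|C\cap(X_t\cup Y_t)|$ and add $c/|C|$ to the load. In the adaptive case, during phase $t$, also add $c^2/|C|$. The bit is *overloaded* once its load exceeds $\Lambda=k^2/(\varepsilon^2\lambda^9)$.

Summed over $j$, the two increments are at most $2m$ and $4m^2$ per round. The number of overloaded bits of one station is therefore at most
$$\frac{2mT+\mathbb 1[\text{adaptive}]\cdot4m^2\lceil T/(q-1)\rceil}{\Lambda}=O(n\lambda^{-5}),\tag{10}$$
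where we used $q\ge\sqrt n$ in the adaptive case.

Initially every bit is *live*. After a round of phase $t$, the live bits are the mark bits of $Y_t,\dots,Y_q$ and the non-overloaded pool bits of stations $t,\dots,q$. The live set only shrinks. Its value after round $r$ is determined before that round's feedback.

### B.3 The Resampling Process

We generate the history as follows, starting with $\mathbf z$ drawn from the prior. Before round $r$, perform *sweep $r$*: visit the currently live bits in a fixed order, and redraw each from its conditional law given the history and the other bits. Then draw the round's feedback from its conditional law given the history and the current $\mathbf z$. Perform one more sweep after the last round.

Each redraw preserves the posterior, because liveness depends only on the history. By induction, at every position of every sweep, the pair (history, current $\mathbf z$) has the same law as in the original experiment. It therefore suffices to prove the lemma for the final $\mathbf z$.

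Call a redraw *good* if its probability $\mu_a$ is at most $3p_a$. Put $\xi_a=z_a-\mu_a$ for a good redraw, and $\xi_a=0$ otherwise. We use three facts that hold w.o.p.

**(F1)** Implication (9) holds at every redraw. This follows from the equality of laws and a union bound.

**(F2)** Suppose a set of bits, vectors $\mathbf u_a$ and a Hilbert seminorm are chosen before a sweep. Then the redraws of those bits in that sweep satisfy
$$\Big\|\sum_a\xi_a\mathbf u_a\Big\|^2=O\Big(\lambda^2\sum_ap_a\|\mathbf u_a\|^2+\lambda^4\max_a\|\mathbf u_a\|^2\Big).\tag{11}$$
This follows from the Bernstein form of Pinelis (1994, Theorem 3.4). That result concerns a Hilbert-space martingale starting at $0$, with increments of norm at most $b$ whose conditional second moments sum to at most $v$. Its norm exceeds $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$. Take $x=\lambda\sqrt v+\lambda^2b$. We use (11) for polynomially many choices, indexed by sweeps, rounds, stations, agents and positions within a sweep.

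**(F3)** For each station, the good final redraws of bits that cease to be live through overload produce $O(k\lambda^{-5})$ ones. Whether a redraw is final is known before it is made, so this follows from (10) and Chernoff's bound for adapted Bernoulli variables.

### B.4 Every Redraw Is Good

Assume (F1)–(F3). We argue by induction over the redraws. Those of sweep 1 use the prior and are good. Consider bit $a$ in sweep $r+1$, where round $r$ lies in phase $t$, and suppose all earlier redraws were good. By (F1), it suffices to show that $\|\Delta^a\|_*^2=O(\lambda^{-3})$.

Write each other bit as $z_b=\mu_b+\xi_b$, using its latest redraw. For a live bit, that redraw was in sweep $r$ or $r+1$. The first $r$ partitions were determined before both of these sweeps. We may therefore apply (11), in either $\|\cdot\|_{[r]}$ or $\|\cdot\|_*$, to the two parts separately.

**Case 1: $a$ is a mark bit of $Y_s$, with $s\ge t$.** Then $\Delta^a$ is a sum of at most two vectors, one for the agent and one for her partner. Each has the form $\sum_{j\in P}z_{(s',j)}\mathbf u_j$, where $s'\in\{s,s+1\}$ and $\mathbf u_j=O(1/k)\,\mathbf e_{\{i,j\}}$ for a fixed register agent $i$. Every bit in this sum is live or overloaded.

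The overloaded bits contain $O(k\lambda^{-5})$ ones by (F3). The live bits satisfy $\sum_j\mu_{(s',j)}^2\le9k^2/|P|=O(k\lambda^{-5})$. By the second bound in (8), these two parts have squared seminorm $O(\lambda^{-3})$.

For the centered live part, (7) and (8) give
$$\max_j\|\mathbf u_j\|_*^2=O(\lambda^2/k),\qquad\sum_j\frac k{|P|}\|\mathbf u_j\|_*^2=O\Big(\frac{\varepsilon^2\lambda^2T}{nk}\Big)=O(\lambda^{-17}).$$
Since $k=\tilde\Omega(\sqrt n)$, (11) bounds its squared seminorm by $O(\lambda^{-3})$.

**Case 2: $a$ is a pool bit $(s,j)$, with $s\ge t$.** Its load is at most $\Lambda$. Here $\Delta^a=\sum_{i\in X_s\cup Y_s}z_i\mathbf u_i$, where $z_i$ is the mark of $i$ and $\mathbf u_i=O(1/k)\,\mathbf e_{\{i,j\}}$. As before, $\sum_i\mu_i^2=O(k\lambda^{-5})$, so the mean part has squared seminorm $O(\lambda^{-3})$.

We bound the centered part in $\|\cdot\|_{[r]}$. By (7) and the first term of the load,
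$$\sum_i\|\mathbf u_i\|_{[r]}^2=O(\varepsilon^2\lambda^2\Lambda/k^2)=O(\lambda^{-7}).\tag{12}$$
Thus (11) gives $O(\lambda^{-3})$ for all marks that are live.

The only other marks are those of $X_t$, when $s=t$. They were last drawn in the first sweep of phase $t$. If the phases are windows, all of the first $r$ partitions were already determined then, and (11) and (12) apply again.

In the adaptive case, (11) and (12) apply to the rounds of earlier phases. For the rounds of phase $t$, use $|\xi_i|\le1$ in (7). By the second term of the load, their total contribution is
$$O\Big(\frac{\varepsilon^2\lambda^2}{k^2}\sum\frac{c^2}{|C|}\Big)=O(\lambda^{-7}).$$
This completes the induction.

### B.5 Completing the Proof

The set $\hat B$ is determined before the last sweep. At that time, every pool bit of station $q$ is live or overloaded. By (F3), the overloaded bits contribute $O(k\lambda^{-5})$ members to $B_q$. At most $1.01k$ live bits $(q,j)$ have $j\in\hat B$. By Chernoff's bound, their good redraws in the last sweep produce $O(k\lambda^{-5})$ ones w.o.p. Since every redraw is good w.o.p., we obtain $|\hat B\cap B_q|=O(k\lambda^{-5})=o(k)$. $\square$
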